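# Critical amplitude for the loss of rock-paper-scissors polymorphism in a rapidly-changing environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three morphs play a zero-sum game whose smooth pay-offs oscillate with frequency $\omega$. The time-averaged pay-offs $a_1\ge a_2,a_3>0$ describe cyclic dominance, so the averaged replicator dynamics predicts that all morphs persist. We determine how strong the oscillations must be for this prediction to fail in the exact equation. For fixed averages and $\omega\to\infty$, the critical amplitude is of order

$$M_*=\frac{a_1a_2a_3}{8\pi(a_1+a_2+a_3)}\,\frac{e^{\pi\omega/a_1}}{\omega}.$$

Below the critical amplitude every interior solution stays away from the boundary forever, whatever the waveform. If $a_1>a_2,a_3$, the ratio of the critical amplitude to $M_*$ lies asymptotically between $0.65$ and $0.9718$. These numbers are known bounds on the break-up of invariant circles of the standard map, which is shown to govern the motion near the boundary. A suitable environment with amplitude of order $M_*$ drives an open set of initial conditions to the boundary, at a stretched-exponential rate. For sufficiently unequal averages, an arbitrarily small relative modulation of one pay-off can do the same.

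## I. Introduction

Cyclic dominance is one of the simplest ways in which a population can keep several morphs. It is observed among mating strategies of lizards and among bacterial strains [1]. Such populations also experience daily and seasonal cycles. When these cycles are fast, it is customary to replace the selection coefficients by their time-averages [2].

Allahverdyan, Babajanyan and Hu went one order further [3]. Expanding the replicator dynamics in $1/\omega$, they found corrections to the fitness that can create polymorphism. For the zero-sum rock-paper-scissors game they concluded that these corrections leave an existing polymorphism intact. In a different parameter regime they also saw numerically that a polymorphism predicted by the averaged equation can be only metastable.

This raises a question about the rock-paper-scissors polymorphism itself: *is it permanent in the exact equation, and what is the weakest environment of a given frequency that can break it?* Averaging cannot decide this. The averaged orbits are only neutrally stable [4], so arbitrarily small errors may accumulate.

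We answer the question by following solutions close to the boundary of the simplex. There the morphs dominate in turn. Each replacement of one morph by the next gives a kick to the quantity that the averaged game conserves, and the kicks can be calculated for any waveform. The corrections of Ref. [3] turn out to be the mean values of the kicks, which cancel over a cycle. The long-time behavior is decided by their first harmonic, which for a fixed waveform is smaller than every power of $1/\omega$. This harmonic leads to Chirikov's standard map [5], and hence to an asymptotic law for the critical amplitude.

Section II defines the model. Section III derives the map near the boundary. Section IV gives criteria for survival and for loss of polymorphism, and Section V deduces the critical amplitude. Section VI treats open sets of initial conditions. Section VII contains examples and a comparison with earlier literature. We summarize in Section VIII.

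## II. Replicator dynamics with cyclic dominance

Let $p_1,p_2,p_3$ be the frequencies of the morphs, with indices understood modulo 3. Let $\alpha_k(t)$ be what morph $k+1$ gains, and morph $k$ loses, when they meet. The replicator equation is

$$\dot p_k=p_k\,[\,\alpha_{k-1}(t)\,p_{k-1}-\alpha_k(t)\,p_{k+1}\,].\tag{1}$$

We consider only interior solutions, for which all $p_k>0$.

An *environment* is a triple of $C^\infty$ functions $\alpha_k$ with period $T=2\pi/\omega$ and positive time-averages $a_k=\overline{\alpha_k}$. The $\alpha_k$ themselves may change sign. We label the morphs so that $a_1\ge a_2,a_3$. The *amplitude* of the environment is $\max_{k,t}|\alpha_k(t)-a_k|$.

Let $h_k$ be the zero-mean primitive of $\alpha_k-a_k$, and put

$$A_k=a_kt+h_k,\quad h=\sum_k h_k,\quad \Sigma=\sum_k\alpha_k,\quad s=\sum_k a_k,\quad \mu=\frac{s}{a_1a_2a_3}.\tag{2}$$

For constant pay-offs, (1) conserves [4]

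$$H=-\sum_k a_k\ln p_{k-1}.\tag{3}$$

This function lies between two positive multiples of $-\ln\min_kp_k$. We say that an environment

- *preserves* polymorphism if $H$ is bounded along every solution;
- *breaks* polymorphism if $H\to\infty$ as $t\to\infty$ along some solution.

In the second case the morphs continue to alternate, but the smallest frequency tends to zero, as in the May–Leonard model [6].

Fix $a_1,a_2,a_3$. Let $M_-(\omega)$ be the infimum of the amplitudes of environments that do not preserve polymorphism. Let $M_+(\omega)$ be the infimum over those that break it. Then $M_-\le M_+$, and our bounds on the critical amplitude will apply to both.

## III. Effective map near the boundary

In this section the environment is arbitrary but fixed. Constants may depend on it unless stated otherwise.

### A. Passages

Introduce $\xi_k=\ln(p_{k+1}/p_k)-h_k(t)$. Equation (1) becomes

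$$\dot\xi_k=a_k-\Sigma(t)\,p_{k-1},\qquad \xi_1+\xi_2+\xi_3=-h(t).\tag{4}$$

When $H$ is large, some $\xi_k$ is positive and some is negative. The solution then lies in one of the regions $U_k=\{\xi_k\ge0\ge\xi_{k+1}\}$. A stay in $U_k$ will be called a *passage*. The following argument for $U_1$ applies equally to the other two regions.

In $U_1$ we have

$$p_1=\frac{e^{-\xi_1-h_1}}{D},\qquad p_3=\frac{e^{\xi_2+h_2}}{D},\qquad H=a_2\xi_1-a_1\xi_2+O(1),\tag{5}$$

where $D=1+e^{-\xi_1-h_1}+e^{\xi_2+h_2}$ is bounded. Choose $B>0$ such that $\dot\xi_1\ge a_1/2$ whenever $\xi_2\le-B$, and $\dot\xi_2\ge a_2/2$ whenever $\xi_1\ge B$.

As long as $H$ is large, $\xi_1-\xi_2>2B$. Hence the levels $\xi_1=B$ and $\xi_2=-B$ are crossed only upwards. The passage consists of an initial part with $\xi_1\le B$, a middle part, and a final part with $\xi_2\ge -B$. The first and last parts have bounded duration. In the middle part $\dot\xi_1\ge a_1/2$ and $\dot\xi_2\ge a_2/2$. Therefore

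$$\int_{\rm passage}\big(e^{-\xi_1}+e^{\xi_2}\big)\,dt\le C.\tag{6}$$

By (4)–(6), $H$ changes by $O(1)$. Thus if $H$ is large enough at one moment of a passage, it stays large throughout, and the argument covers the whole passage.

A passage through $U_k$ starts on the surface

$$\mathcal S_k=\{\xi_k=0,\ \ u\equiv\xi_{k-1}\ \text{large and positive}\}$$

and ends on $\mathcal S_{k+1}$. Both crossings are transversal. By (4)–(6) the duration is $H/(a_ka_{k+1})+O(1)$. Consequently $H^2$ grows at most linearly in time, and every solution in every environment obeys

$$H(t)=O(\sqrt t\,).\tag{7}$$

### B. Derivation

Let a passage lead from $(t,u)\in\mathcal S_1$ to $(t',u')\in\mathcal S_2$. Call a function of $(t,u)$ *negligible* if, for some $c>0$, it and each of its partial derivatives are $O(e^{-cu})$. We write $\simeq$ for equality up to a negligible term.

With $\sigma(x)=1/(1+e^{-x})$, define

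$$
\begin{aligned}
Q_k(t,\xi)&=\int_{-\infty}^0\Sigma(t+v)\,\sigma\big(\xi+a_kv+h_k(t+v)\big)\,dv,\\
R_k(t,\xi)&=\int_0^\infty\Sigma(t+v)\,\big[1-\sigma\big(\xi+a_kv+h_k(t+v)\big)\big]\,dv .
\end{aligned}\tag{8}
$$

These functions are $T$-periodic in $t$. Together with all their derivatives, $Q_k=O(e^{\xi})$ and $R_k=O(e^{-\xi})$. Moreover,

$$(\partial_t+a_k\partial_\xi)Q_k=\Sigma\,\sigma(\xi+h_k),\qquad(\partial_t+a_k\partial_\xi)R_k=-\Sigma\,\sigma(-\xi-h_k).$$

Put $X=\xi_1+Q_2(t,\xi_2)$ and $Z=\xi_2-R_1(t,\xi_1)$. We have $p_3=(1-p_1)\sigma(\xi_2+h_2)$ and $p_1=(1-p_3)\sigma(-\xi_1-h_1)$, so (4) gives the exact equations

$$
\begin{aligned}
\dot X&=a_1+\Sigma\,p_1\,[\sigma(\xi_2+h_2)-\partial_\xi Q_2],\\
\dot Z&=a_2+\Sigma\,p_3\,[\sigma(-\xi_1-h_1)+\partial_\xi R_1].
\end{aligned}\tag{9}
$$

The last terms are $O(e^{\xi_2-\xi_1})$, which is exponentially small in $u$ during the entire passage. Appendix A checks that their integrals are negligible.

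At the start of the passage, $X\simeq0$ and $Z=-u-h(t)-R_1(t,0)$. At its end, $X=u'+Q_2(t',0)$ and $Z\simeq0$. Hence

$$a_2(t'-t)\simeq u+h(t)+R_1(t,0),\qquad a_1(t'-t)\simeq u'+Q_2(t',0).\tag{10}$$

On $\mathcal S_k$ we replace $u$ by

$$E=a_k\,[u+Q_k(t,0)]+\Sigma(t)\int_u^\infty p_{k-1}(t,\tilde u)\,d\tilde u.\tag{11}$$

The integral is negligible. It is included so that $\partial E/\partial u=\dot\xi_k$ holds exactly. Note also that $E=H+O(1)$. By (10) and its cyclic analogues, the passage from $\mathcal S_k$ to $\mathcal S_{k+1}$ is

$$E'\simeq E+G_k(t),\qquad t'\simeq t+\frac{E'}{a_ka_{k+1}},\tag{12}$$

where the kick is $G_k(t)=a_k[h(t)+R_k(t,0)-Q_k(t,0)]$.

Three passages give the return map $P$ of $\mathcal S_1$. With $t$ taken modulo $T$, it is defined on a half-cylinder $E>E_0$. Since passages can also be followed backwards, $P$ is a diffeomorphism onto a set containing another half-cylinder.

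The map $P$ is *exact area-preserving*. This means that it preserves $dt\,dE$, and that the net area between a circle going around the cylinder and its image is zero. Indeed, the flow (4) on $(\mathbb R/T\mathbb Z)\times\mathbb R^2$ is divergence-free, because $\partial p_3/\partial\xi_1=p_1p_3=-\partial p_1/\partial\xi_2$. Its flux 2-form is thus closed, and it is exact because the space retracts onto a circle. This form vanishes on tubes of trajectories and equals $\pm\dot\xi_1\,dt\wedge du=\pm dt\wedge dE$ on $\mathcal S_1$. Both properties now follow from Stokes' theorem.

### C. Harmonics of the kicks

By (8),

$$G_k(\tau)=a_kh(\tau)+a_k\int_{-\infty}^\infty\Sigma(t)\,\big[\mathbf 1_{t>\tau}-\sigma(A_k(t)-a_k\tau)\big]\,dt.\tag{13}$$

For a $T$-periodic function $f$ define

$$(\mathcal W_kf)(\tau)=a_k\int_{-\infty}^\infty f(t)\,\sigma'(A_k(t)-a_k\tau)\,dt .$$

To find its Fourier coefficients, use periodicity to let $\tau$ run over the real line and $t$ over one period. Since $\int\sigma'(x)e^{iyx}dx=\pi y/\sinh\pi y$, we get

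$$\overline{(\mathcal W_kf)\,e^{-im\omega\tau}}=\frac{\pi m\omega/a_k}{\sinh(\pi m\omega/a_k)}\ \overline{f\,e^{-im\psi_k}},\qquad\psi_k(t)\equiv\frac{\omega A_k(t)}{a_k}.\tag{14}$$

For $m=0$ the prefactor equals 1.

Now integrate (13) by parts and use $\int x\,\sigma'(x)\,dx=0$. The result is $G_k=\mathcal W_k[(h-sh_k/a_k)\,\alpha_k]$. Taking $m=0$ in (14) gives

$$\overline{G_k}=\overline{h\,\dot h_k},\qquad\overline{G_1}+\overline{G_2}+\overline{G_3}=0.\tag{15}$$

In the notation of Ref. [3], $\overline{G_k}=-\kappa_{k-1}$, where $\kappa_i\bar p_1\bar p_2\bar p_3$ are the three-party terms of the averaged equation. These terms therefore produce no net drift along the boundary cycle.

Differentiating (13) gives instead $G_k'=a_k(\mathcal W_k\Sigma-s)$. Thus the $m$-th harmonic of $\mu G_k'$ has the amplitude

$$K_{k,m}=\frac{2\pi\mu\,m\omega}{\sinh(\pi m\omega/a_k)}\,\Big|\,\overline{\Sigma\,e^{-im\psi_k}}\,\Big|,\qquad m\ge1.\tag{16}$$

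Since $\dot\psi_k=\omega\alpha_k/a_k$, we have

$$\overline{\alpha_k\,e^{-im\psi_k}}=0.\tag{17}$$

Any constant multiple of $\alpha_k$ may therefore be subtracted from $\Sigma$ in (16).

We single out one harmonic and collect the others:

$$K=K_{1,1},\qquad\varepsilon=\sum_{(k,m)\ne(1,1)}e^{\sqrt m}\,K_{k,m}.\tag{18}$$

The series always converges. The weight $e^{\sqrt m}$ serves only to dominate every power of $m$.

### D. Reduction to the standard map

Let $w_k=1/(\mu a_ka_{k+1})=a_{k-1}/s$, so that $\sum_kw_k=1$. By (15), there are constants $e_k$ with $e_{k+1}=e_k+\overline{G_k}$ and $\sum_kw_ke_{k+1}=0$. On $\mathcal S_k$ put

$$\theta=\omega t+\theta_*,\qquad r=\omega\mu\,(E-e_k).\tag{19}$$

Without its negligible terms, (12) reads

$$r'=r+\phi_k(\theta),\qquad\theta'=\theta+w_kr'+c_k,\qquad\textstyle\sum_kc_k=0.\tag{20}$$

Here $\phi_k$ has zero mean, and its harmonics have amplitudes $K_{k,m}/m$. We choose $\theta_*$ so that the first harmonic of $\phi_1$ is $K\sin\theta$.

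Let $L$ be the composition of the three maps (20). For $\varepsilon=0$ it is exactly the standard map

$$F_K:\qquad r'=r+K\sin\theta,\qquad\theta'=\theta+r'.\tag{21}$$

For general $\varepsilon$, the chain rule gives the estimate on which the rest of the paper is based. For every $\ell$ and $K_0\ge0$, and whenever $|K-K_0|+\varepsilon\le1$,

$$P\simeq L,\qquad\|L-F_{K_0}\|_{C^\ell}\le C(\ell,K_0)\,\big(|K-K_0|+\varepsilon\big).\tag{22}$$

The norm is taken over all $(\theta,r)\in\mathbb R^2$. The constant $C(\ell,K_0)$ does *not* depend on the environment, because $0<w_k<1$ and the $c_k$ only shift arguments of periodic functions.

## IV. Two scenarios

### A. Known features of the standard map

An invariant circle is *rotational* if it goes around the cylinder. Call $K_0\ge0$

- *confining* if $F_{K_0}$ has an analytic rotational invariant circle on which it is analytically conjugate to a Diophantine rotation;
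- *transporting* if $F_{K_0}$ has no rotational invariant circle.

We use the following published results.

**(i)** All $K_0\in[0,0.65]$ are confining [7], and so is $0.9716$ [8]. All $K_0\ge63/64$ are transporting [9], and so is $0.9718$ [10]. These proofs are computer-assisted.

**(ii)** *KAM persistence* [11, 12]. Fix an annular neighborhood of the circle of a confining $K_0$. There is an $\ell$ such that every smooth exact area-preserving map that is sufficiently $C^\ell$-close to $F_{K_0}$ on this annulus has a rotational invariant circle in it.

**(iii)** *Birkhoff's theorem* (see [13]). If $K_0$ is transporting, then $F_{K_0}$ has orbit segments along which $r$ increases by arbitrarily large amounts.

Define

$$K_-=\sup\{x:\text{all of }[0,x]\text{ is confining}\},\qquad K_+=\inf\{x:\ x\text{ is transporting}\}.$$

By (i),

$$0.65\le K_-\le K_+\le0.9718.\tag{23}$$

Greene's numerical work [14] suggests that $K_-=K_+=0.9716\ldots$ We do not assume this.

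### B. Survival of polymorphism

**Theorem 1.** *For each confining $K_0$ there is $\delta(K_0)>0$ such that every environment with $|K-K_0|+\varepsilon<\delta(K_0)$ preserves polymorphism.*

*Proof.* On the cylinder, $F_{K_0}$ commutes with the shift $\Lambda(\theta,r)=(\theta,r+2\pi)$. Hence (ii) holds, with the same tolerance, on every translate of the annulus. For small $\delta$, (22) shows that $P$ meets this tolerance on all sufficiently high translates. So $P$ has rotational invariant circles $\Gamma_j$ with $\min_{\Gamma_j}r\to\infty$. The region above each of them is invariant under $P$ and $P^{-1}$.

Suppose that $H$ is unbounded along a solution. By Section III A, for each $j$ this solution crosses $\mathcal S_1$ above $\Gamma_j$. All its earlier and later crossings then lie above $\Gamma_j$, and the corresponding passages fill the time axis. Thus $H(0)\ge\min_{\Gamma_j}E-O(1)$ for every $j$, which is impossible. ∎

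No arithmetic condition on $a_1,a_2,a_3$ or $\omega$ is needed here.

### C. Loss of polymorphism

**Theorem 2.** *For each transporting $K_0$ there is $\delta(K_0)>0$ such that every environment with $|K-K_0|+\varepsilon<\delta(K_0)$ breaks polymorphism. More precisely, for every sufficiently small $\lambda>0$ it has a solution with $H(t)/\sqrt t\to\lambda$.*

By (7), this is the fastest possible order of growth.

Orbits with linearly growing $r$ are known for twist maps of the torus [15], but $P$ is not periodic in $r$. We use instead the method of sub- and supersolutions, which Angenent developed for monotone recurrences [16].

*Proof.* For a real sequence $\theta=(\theta_n)_{n\ge0}$ write

$$\Delta_n(\theta)=\theta_{n+1}-2\theta_n+\theta_{n-1}-K_0\sin\theta_n .$$

Orbits of $F_{K_0}$ correspond to $\Delta_n=0$. Note that $K_0>0$.

*Step 1: an accelerating sequence.* By (iii), there is an orbit segment $\vartheta_0,\dots,\vartheta_{q-1}$ whose increments $v_n=\vartheta_n-\vartheta_{n-1}$ satisfy

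$$v_{q-1}-v_1>4\pi+2K_0+2.$$

Keep $\vartheta_0,\vartheta_1$ and recompute the segment from $\Delta_n=-\nu$. By continuity, the inequality survives for some $0<\nu\le\min(1,K_0)$.

Next choose $\vartheta_q\equiv\vartheta_0$ and $\vartheta_{q+1}\equiv\vartheta_1$ modulo $2\pi$, such that $\Delta_{q-1}$ and $\Delta_q$ lie in $(-\nu-2\pi,-\nu]$. These two steps lower the increment by at most $4\pi+2K_0+2$. Hence $v_{q+1}-v_1=2\pi j$ with an integer $j\ge1$.

Continue the sequence by requiring $\Delta_{n+q}=\Delta_n$. It is then $q$-periodic modulo $2\pi$, and

$$\Delta_n(\vartheta)\le-\nu,\qquad\vartheta_n=\tfrac12\gamma_0n^2+O(n),\qquad\gamma_0=2\pi j/q.$$

*Step 2: two barriers.* For $b\ge0$ let

$$\chi_n(b)=2\pi\sum_{i=0}^n\lfloor bi/2\pi\rfloor=\tfrac12bn^2+O(n).$$

This is a convex sequence of multiples of $2\pi$. Given $0<\gamma\le\gamma_0$, set

$$\theta_n^-=-\frac\pi2+\chi_n(\gamma),\qquad\theta_n^+=\vartheta_n-\chi_n(\gamma_0-\gamma)+2\pi j_0(n+1).$$

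For a large integer $j_0$ we have $\theta_n^-\le\theta_n^+$ for all $n\ge0$. Moreover,

$$\Delta_n(\theta^-)\ge\nu,\qquad\Delta_n(\theta^+)\le-\nu,\qquad\theta_n^\pm=\tfrac12\gamma n^2+O(n).\tag{24}$$

*Step 3: a true orbit between the barriers.* Regarding $\theta$ as real, write $P$ as

$$r'=r+K_0\sin\theta+f_1(\theta,r),\qquad\theta'=\theta+r'+f_2(\theta,r).\tag{25}$$

If $\delta$ is small, (22) gives $|f_1|,|f_2|\le\nu/3$ on some half-plane $r\ge r_0$. Extend $f_1,f_2$ to the plane by replacing $r$ with $\max(r,r_0)$.

Consider the sequences $(\theta_n,b_n)$ with

$$\theta_n^-\le\theta_n\le\theta_n^+,\qquad|b_n|\le\nu/3,\qquad\theta_0=\theta_0^-,\qquad b_1=0.$$

They form a convex set that is compact in the product topology. Put $r_n=\theta_n-\theta_{n-1}-b_n$ and $d_n=f_1(\theta_n,r_n)+b_{n+1}-b_n$, so that $|d_n|\le\nu$. Define a continuous map by

$$\theta_n\mapsto\theta_n+\frac{\Delta_n(\theta)-d_n}{2+K_0},\qquad b_{n+1}\mapsto f_2(\theta_n,r_n),\qquad n\ge1.$$

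The expression $\theta_n+\Delta_n(\theta)/(2+K_0)$ is nondecreasing in each of $\theta_{n-1},\theta_n,\theta_{n+1}$. Together with (24), this shows that the set is mapped into itself. The Schauder–Tychonoff theorem gives a fixed point. For this fixed point, $(\theta_n,r_n)$ is an orbit of (25).

*Step 4: the growth rate.* The increments of $r_n$ are bounded, so $\theta_{n+m}-\theta_n=mr_n+O(m^2)$. Taking $m=\lceil\sqrt n\,\rceil$ and using (24), we get $r_n=\gamma n+O(\sqrt n)$. In particular, the tail of the orbit lies in $r\ge r_0$ and is an orbit of $P$.

At the crossings, $\omega t\sim\gamma n^2/2$ and $H\sim\gamma n/(\omega\mu)$. Between crossings $H$ changes by $O(1)$. Hence

$$H(t)\sim\frac1\mu\sqrt{\frac{2\gamma t}{\omega}}\,.\tag{26}$$

Since $\gamma\in(0,\gamma_0]$ was arbitrary, the theorem follows. ∎

## V. Critical amplitude

We can now answer the question of the Introduction. Let

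$$M_*(\omega)=\frac{e^{\pi\omega/a_1}}{8\pi\mu\,\omega}.\tag{27}$$

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for all fixed $a_1\ge a_2,a_3>0$,*

$$c_0\le\liminf_{\omega\to\infty}\frac{M_-}{M_*}\le\limsup_{\omega\to\infty}\frac{M_+}{M_*}\le K_+\le0.9718.\tag{28}$$

*If $a_1>\max(a_2,a_3)$, then $c_0$ can be replaced by $K_-\ge0.65$.*

### A. Proof of the lower bounds

Let the amplitude be at most $xM_*$, with $x>0$ fixed. By (17), the modulus of the average in (16) is at most $\max|\Sigma-\alpha_k|\le2xM_*+s$. Therefore

$$K_{k,m}\le(x+o(1))\;m\,\exp\Big[\pi\omega\Big(\frac1{a_1}-\frac m{a_k}\Big)\Big].\tag{29}$$

Here $o(1)$ is uniform in $k$, $m$ and the environment.

Summing (29) gives $K+\varepsilon\le(1+2e)x+o(1)$. Theorem 1 with $K_0=0$ then proves the lower bound with $c_0=\delta(0)/7$.

If $a_1>\max(a_2,a_3)$, then (29) gives $K\le x+o(1)$ and $\varepsilon=o(1)$. Let $x<x'<K_-$. The interval $[0,x']$ is covered by finitely many of the intervals $|K-K_0|<\delta(K_0)/2$ with confining $K_0$. For large $\omega$, Theorem 1 therefore applies to all the environments under consideration.

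### B. Proof of the upper bound

Choose a smooth $2\pi$-periodic function $f$ with zero mean and $|f|\le1$. Choose also a smooth function $\psi$ with $\psi(\tau+2\pi)=\psi(\tau)+2\pi$. By smoothing $\operatorname{sign}(\sin\tau)$ and $\pi\lfloor\tau/\pi\rfloor$, respectively, we can make

$$I=\big|\,\overline{f\,e^{-i\psi}}\,\big|$$

arbitrarily close to 1. For a transporting $K_0$ take

$$\alpha_1=a_1\psi'(\omega t),\qquad\alpha_k=a_k+Mf(\omega t)\quad(k=2,3),\qquad M=K_0M_*/I.\tag{30}$$

For large $\omega$ the amplitude is at most $M$.

Here $\psi_1(t)=\psi(\omega t)+\text{const}$. Thus $|\overline{\Sigma e^{-i\psi_1}}|=2MI+O(1)$, and $K\to K_0$. By (29), the contribution to $\varepsilon$ of the terms with $k=1$, $m\ge2$ tends to zero.

For $k=2,3$ we may replace $\Sigma$ in (16) by $\Sigma-2\alpha_k=\alpha_1\pm(a_3-a_2)$. This function is bounded independently of $\omega$, so these contributions also tend to zero.

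Theorem 2 now gives $M_+\le K_0M_*/I$ for large $\omega$. Letting $I\to1$ and $K_0\to K_+$ completes the proof. ∎

For fixed averages, Theorem 3 shows that polymorphism is preserved at all large frequencies whenever the amplitude grows at most like a power of $\omega$. This includes the scaling $\sqrt\omega$ at which the corrections of Ref. [3] are of order one. In that regime the persistence predicted there holds for the exact equation, for every initial condition and for all times.

## VI. Loss of polymorphism for an open set of initial conditions

The solutions of Theorem 2 might form a set of measure zero. To obtain an open set we use a stable accelerator mode of the standard map [5]. This mechanism goes back to Pustyl'nikov's work on a bouncing ball [17]; see also [18]. Let $K_{\rm a}=\sqrt{4\pi^2+1}$.

**Theorem 4.** *There is an absolute constant $N_0$ with the following property. Suppose that $|K-K_{\rm a}|+\varepsilon\le N^{-2}$ for an integer $N\ge N_0$. Suppose also that either $\varepsilon=0$ or all $Na_k/s$ are integers. Then for a nonempty open set of initial conditions*

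$$H(t)\sim\frac{\sqrt{2Tt}}{\mu}.\tag{31}$$

Appendix B constructs, for any averages and any $\omega$, an environment with $K=K_{\rm a}$ and $\varepsilon=0$. Its amplitude is at most an absolute constant times $s+M_*$. Hence, as $\omega\to\infty$, *losing an open set of solutions requires the same order of amplitude as losing one solution.*

The proof uses Moser's twist theorem [11] in the following form. Let $b\neq0$. Consider a smooth map of a fixed annulus under which every rotational circle meets its image. If it is sufficiently $C^\ell$-close to $(\varphi,J)\mapsto(\varphi+\beta+bJ,\,J)$, then it has a $C^1$ rotational invariant circle on which it is $C^1$-conjugate to a rotation. Neither $\ell$ nor the tolerance depends on $\beta$.

*Proof. Step 1: the accelerator mode.* Define $\theta_{\rm a}$ by $K_{\rm a}\sin\theta_{\rm a}=2\pi$ and $K_{\rm a}\cos\theta_{\rm a}=-1$. On the cylinder, the map $\Lambda^{-1}F_{K_{\rm a}}$ fixes $(\theta_{\rm a},0)$. For $y=\theta-\theta_{\rm a}$ it reads

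$$y_{n+1}-y_n+y_{n-1}=-\pi y_n^2+\tfrac16y_n^3+O(y_n^4).$$

The multipliers are $e^{\pm i\pi/3}$, so there are no resonances up to order four. Substitute

$$y_n=\rho\cos n\beta+\rho^2\Big(-\frac\pi2+\frac\pi4\cos2n\beta\Big)+O(\rho^3).$$

The terms of order $\rho^2$ cancel, and the first harmonic at order $\rho^3$ gives

$$2\cos\beta-1=\Big(\frac{3\pi^2}4+\frac18\Big)\rho^2+\dots$$

The first Birkhoff coefficient is therefore nonzero. In a suitable local complex coordinate the map is

$$z\mapsto z\,e^{i(\pi/3+b|z|^2)}+O(|z|^4),\qquad b\ne0.\tag{32}$$

*Step 2: an invariant disc for the limiting map.* The map $\Psi=\Lambda^{-N}L^N$ is the composition of the $N$ maps $\Lambda^{-n-1}L\Lambda^n$, $0\le n<N$. By (22), each of them is within $O(N^{-2})$ of (32) in $C^\ell$.

Put $z=\sqrt{J/N}\,e^{i\varphi}$. For $1\le J\le4$, each factor is within $O(N^{-3/2})$, in $C^\ell$, of

$$(\varphi,J)\mapsto(\varphi+\pi/3+bJ/N,\ J).$$

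The first $N$ powers of this affine map, and their inverses, have uniformly bounded derivatives. After conjugating by these powers, we are composing $N$ maps of the form $\mathrm{id}+O(N^{-3/2})$. Thus on $2\le J\le3$,

$$\Psi(\varphi,J)=(\varphi+N\pi/3+bJ,\ J)+O(N^{-1/2})\quad\text{in }C^\ell,$$

with absolute constants.

A circle surrounding $z=0$ in this annulus and its image enclose equal areas, so they intersect. For $N\ge N_0$, Moser's theorem gives an invariant circle $\Gamma$. It bounds an open disc $\mathcal D$ that is invariant under $\Psi$.

*Step 3: passing to the true map.* Let $d(z)$ be the distance from $z$ to the complement of $\mathcal D$, measured in the coordinates $(\theta,r)$. Because of the conjugacy to a rotation, $\Psi^m$ stretches tangent vectors of $\Gamma$ by factors in $[1/B,B]$, with $B$ independent of $m$. By area preservation the same holds for normal components. Hence for each $m$ there is $\delta_m>0$ such that

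$$d(\Psi^mz)\ge\min\{d(z)/(2B),\ \delta_m\},\qquad z\in\mathcal D.\tag{33}$$

By (20) and our hypothesis, $L$ commutes with $\Lambda^N$ on the cylinder. Define

$$\Psi_j=\Lambda^{-mN(j+1)}P^{mN}\Lambda^{mNj}.$$

Since $P-L$ decays exponentially in $r$, for large $j$ the map $\Psi_j$ differs from $\Psi^m$ on $\mathcal D$ by at most $C_m\zeta^{mj}$. Here $0<\zeta<1$ does not depend on $m$.

Fix $m$ with $4B\zeta^m\le1$, and let $\mathcal D_j=\{z:\ d(z)>4BC_m\zeta^{mj}\}$. For large $j$ this open set is nonempty. The function $d$ is 1-Lipschitz, so for large $j$ and $z\in\mathcal D_j$, (33) gives

$$d(\Psi_jz)>2C_m\zeta^{mj}-C_m\zeta^{mj}\ge4BC_m\zeta^{m(j+1)}.$$

Thus $\Psi_j(\mathcal D_j)\subset\mathcal D_{j+1}$ for all large $j$.

Every $P$-orbit starting in $\Lambda^{mNj}\mathcal D_j$ therefore has $r_n=2\pi n+O(1)$. This gives (26) with $\gamma=2\pi$, which is (31). The trajectories through an open part of the transversal surface $\mathcal S_1$ meet $t=0$ in an open set. ∎

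## VII. Examples and earlier literature

In both examples below, the pay-offs that oscillate do so in phase. The first-order corrections of Ref. [3] then vanish identically.

### A. Equal averages

Take

$$\alpha_1=1,\qquad\alpha_2=\alpha_3=1+M\cos\omega t.$$

Equations (16) and (17) give

$$K=\frac{6\pi\omega M}{\sinh\pi\omega},\qquad K_{1,m}=0\ \ (m\ge2),\qquad K_{2,m},K_{3,m}\le\frac{6\pi m\omega}{\sinh\pi m\omega}.$$

Fix $K$ and take $\omega$ sufficiently large. Polymorphism is then preserved if $K\le0.65$ or $K=0.9716$. It is broken if $K=0.9718$ or $K\ge63/64$. For $K=K_{\rm a}$ it is lost on an open set, by Theorem 4 with $N$ a multiple of 3.

### B. One strong interaction

A large amplitude is not needed if the averages are very unequal. Fix any $\omega>0$ and $K>0$. For a large integer $N$ take

$$\alpha_1=1,\qquad\alpha_2=\frac{1+\eta\cos\omega t}{N-2},\qquad\alpha_3=\frac1{N-2},\qquad\eta=\frac{K\sinh\pi\omega}{\pi\omega N}.$$

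Now $\mu=N(N-2)$, and all $Na_k/s$ are integers. Equation (16) gives $K_{1,1}=K$ and $K_{1,m}=0$ for $m\ge2$. It also gives

$$K_{2,m},\,K_{3,m}\le\frac{4\pi N^2m\omega}{\sinh[\pi m\omega(N-2)]}.$$

Thus $\varepsilon$ is exponentially small in $N$. For large $N$, the three conclusions of the previous example hold again, for the same values of $K$.

Since $\eta\to0$, an arbitrarily small relative modulation of a single pay-off can send an open set of solutions to the boundary. The order of dominance never changes in this example, and $\omega$ may exceed all the pay-offs by any prescribed factor. Heuristically, the weak interactions make the cycle so long that a small kick changes the season in which the next replacement occurs.

### C. Earlier literature

Fiez *et al.* proved boundedness and recurrence of learning dynamics in periodic zero-sum polymatrix games with a time-independent interior equilibrium [19]. For (1), the analogous assumption is that all $\alpha_k(t)/a_k$ coincide, and then $H$ is conserved. Theorems 1 and 3 allow the equilibrium to move, and even to leave the simplex for part of the period.

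Rand, Yazhbin and Rand studied parametric resonance near the interior equilibrium of a forced rock-paper-scissors game [20]. Such a local instability does not decide whether solutions approach the boundary. Return maps near forced heteroclinic cycles of May–Leonard type were derived in [21], and seasonal switching in that model was recently studied in [22]. These works concern attractors and chaos in dissipative systems.

The general strategy used here comes from Hamiltonian mechanics. Boundedness through invariant circles at high energy was proved by Morris for a forced oscillator [23]. Equation (12) is a relative of the separatrix map [5], and the break-up threshold of the standard map is known to control the width of stochastic layers [24]. In the present problem the kick is added to the *logarithm* of the distance from the boundary. The parameter $K$ therefore does not change as the boundary is approached, and it decides whether the boundary can be reached asymptotically at all.

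## VIII. Summary and open problems

Near the boundary of the simplex, the periodic zero-sum rock-paper-scissors game reduces to three kicks, whose harmonics are given by (16). If one harmonic dominates, the motion is described by the standard map.

For fixed averages, this yields a critical amplitude of order $\omega^{-1}e^{\pi\omega/a_1}$. The exponent is set by the fastest replacement of one morph by another. Polymorphism is thus extremely robust against fast environments when the averaged interactions are comparable. It can be fragile when one of them is much stronger than the others.

Several questions remain open.

– If $K_-=K_+$, Theorem 3 gives the exact asymptotics of $M_\pm$ whenever the largest average is unique. For equal averages, three harmonics can compete, and we have determined only the order of magnitude.

– The escaping solutions were constructed close to the boundary. We have not estimated how large their set is, or how far it extends into the interior.

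– With five or more morphs the period map has dimension at least four, and the confinement argument of Theorem 1 no longer applies. We do not know whether the critical amplitude is then positive.

## Appendix A: Derivatives along a passage

Regard the solution at time $t+v$ as a function of $v$ and of its starting point $(t,u)\in\mathcal S_1$. The initial values $\xi_1=0$ and $\xi_2=-u-h(t)$ have bounded derivatives of every positive order.

By (5), every partial derivative of positive order of the right-hand sides of (4), for $k=1,2$, is $O(g)$, where $g=e^{-\xi_1}+e^{\xi_2}$. A derivative of $(\xi_1,\xi_2)$ of order $j\ge1$ in $(t,u)$ therefore obeys a linear equation with coefficients $O(g)$. Its forcing term is $O(g)$ times a polynomial in the derivatives of orders $1,\dots,j-1$.

By (6), Gronwall's inequality and induction, all these derivatives are bounded, uniformly in $u$ and along the passage. Derivatives involving $v$ are then bounded by (4). The duration $t'-t$ is determined by $\xi_2=0$, where $\dot\xi_2\ge a_2/2$. By implicit differentiation, $t'$ and $u'$ also have bounded derivatives of every positive order.

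The error terms in (9), and all their partial derivatives in time and in $\xi_1,\xi_2$, are $O(e^{\xi_2-\xi_1})$. By Section III A, there is $c>0$ such that $\xi_1-\xi_2\ge cu$ along the passage, and the duration is $O(u)$. Hence the integrals of the error terms, and all their derivatives in $(t,u)$, are $O(ue^{-cu})$. They are thus negligible.

The end-point terms $Q_2(t,-u-h(t))$ and $R_1(t',u')$ are negligible as well, because $u'\ge cu$.

## Appendix B: Environments that give exactly the standard map

Fix any averages, any $\omega$ and any $K\ge0$. We construct an environment with this $K$ and with $\varepsilon=0$.

Over one period, $(A_1,A_2,A_3)$ traces a path with total displacement $T(a_1,a_2,a_3)$, and

$$T\;\overline{\Sigma\,e^{-im\psi_k}}=\int e^{-im\omega A_k/a_k}\,d(A_1+A_2+A_3).\tag{B1}$$

The modulus of this integral is unchanged by reparametrizing or translating the path. So we may start the path at the origin.

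Let $\mathcal C$ be the loop that follows $(a_1\psi/\omega,\ 0,\ c\sin\psi)$ for $0\le\psi\le\pi$ and returns along the first axis. Let $\mathcal C'$ be its translate by $(\pi a_1/\omega,0,0)$. The path consists of three parts:

1. Traverse $\mathcal C$.
2. Move along the first axis to the base point of $\mathcal C'$, traverse $\mathcal C'$ backwards, and return to the origin.
3. Go straight to $T(a_1,a_2,a_3)$.

The last segment contributes zero to (B1) for all $m\ge1$. The two connecting segments cancel each other. For $k=2,3$ the two loops also cancel, because the integrand is invariant under the translation.

For $k=1$ the loops contribute

$$[1-(-1)^m]\;c\int_0^\pi e^{-im\psi}\cos\psi\,d\psi .$$

This equals $\pi c$ for $m=1$ and vanishes for $m\ge2$. Hence $\varepsilon=0$, and the prescribed $K$ is obtained for

$$c\,\omega=\frac{K\sinh(\pi\omega/a_1)}{\pi\mu\omega}\le4KM_*.$$

The path has seven smooth arcs. Traverse each in time $T/7$, using a fixed smooth change of parameter all of whose derivatives vanish at the end-points. Then $\alpha_k=\dot A_k$ extends to a smooth periodic function with average $a_k$. The amplitude is at most an absolute constant times $s+KM_*$.
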